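# Approximate Multiagent Bayesian Forecasting under a Shared Hidden Drift in Polynomial Time, for Fixed Subnet Types with Noisy Interfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic multiply sectioned Bayesian networks (DMSBNs) permit exact, distributed forecasting when agent interfaces are observed. We study domains where the parameters of all agents drift together, driven by one hidden Markov chain. Exact forecasting is then #P-hard. We show that accurate forecasting remains tractable for every fixed finite set of subnet types whose observed public variables have positive conditional probability tables. On data generated by the model, $n$ agents attain expected log-loss regret $\varepsilon$ per interval, for their joint forecast, in time polynomial in $n/\varepsilon$ and independent of the horizon. No mixing or observability condition is imposed on the private dynamics or on the drift. The proof shows that the forecasts of every finite hidden Markov model forget the prior exponentially fast in expectation, even under adaptive inputs with probabilities bounded below. Under hardness assumptions for noisy parities, positivity cannot be dropped and the degree of the polynomial must depend on the subnet types and the drift.

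**Key words:** Forecasting, multiagent systems, multiply sectioned Bayesian networks, regime switching, hidden Markov models, filter stability

## 1. Introduction

Firms in a supply chain hold private models of their operations and interact through a few public quantities, such as orders and prices. Xiang, Smith and Kroes [1] represent such domains as DMSBNs, which extend multiply sectioned Bayesian networks [2] over time. When all public variables are observed, the forward message factorizes over agents, and exact forecasting has cost linear in their number.

To handle drifting parameters, Section 8 of [1] gives each drifting variable a hidden switch inside one agent. The causes of drift mentioned there include the state of the economy, which affects every agent at once. Independent switches can represent such a cause poorly. If $n$ sensors all display the same fresh random bit, a model with independent switches loses $n-1$ bits per interval. A single shared switch represents the cause correctly, but it is an unobserved public variable and destroys the factorization. We ask whether efficient forecasting survives.

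Given the history of the switch, the agents' private states are again independent. The forward message is thus a mixture of exponentially many products. Such mixtures are commonly reduced by merging or sampling histories [3, 4, 5]. Worst-case guarantees are obstructed by hardness results such as those for switching linear models [6]. If only the last $L$ values of the switch are retained, the cost is exponential in $L$, and errors add up over the agents. For this method to be polynomial, each agent must forget exponentially fast.

Exponential forgetting is known under mixing [7] and under observability of the hidden state [8]. The corresponding convergence of conditional entropies was proved by Birch under positivity [9], and by Travers when any two states can reach a common state while emitting the same word [10]. Private models with counters, permanent faults or static parameters can violate these conditions. In general, beliefs over states need not forget [11]. Forecasts do merge [12], but the general quantitative bound of Sharan et al. [13] is a time-averaged error of $(\log D)/L$ for $D$ states. In our setting that bound requires $L$ of order $n/\varepsilon$, and hence exponential time.

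In this work, we prove that forecasts always forget at an exponential rate, which depends on the model, provided that no input can be withheld. This gives polynomial-time approximate forecasting under a shared drift, for fixed subnet types with positive public tables. It also extends the conclusion of [9, 10] to all stationary finite hidden Markov models, for which we know of no earlier proof.

The proof borrows an idea. Exterior products were applied to filter stability in [14]. Benoist et al. [15] use a submultiplicative sum of exterior-square norms to turn convergence into exponential convergence, for quantum trajectories that satisfy a purification condition. A version without purification, concerning convergence to dark subspaces, appears in [16]. Our additional step is to restrict the exterior square to the subspace spanned by differences of forecasts. On that subspace, convergence needs no condition on the hidden dynamics.

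Section 2 reviews DMSBNs, and Section 3 adds the shared drift. Section 4 presents the algorithm, and Section 5 analyzes its accuracy and complexity. Section 6 shows that the main restrictions are needed, and Section 7 concludes.

## 2. Background

All variables take finitely many values. Logarithms are to base 2, and $\mathbf 1$ is the all-ones column vector.

### 2.1. Dynamic Multiply Sectioned Bayesian Networks

We use the following properties of a time-invariant DMSBN [1]. The variables of interval $i$ are covered by subdomains $V_i^1,\dots,V_i^n$, which belong to agents $A^1,\dots,A^n$. The agents form a tree, the *hypertree*, and those sharing any given variable form a subtree. A variable is *public* if it lies in several subdomains, and *private* otherwise.

Each variable is *owned* by one agent $A^j$, which holds its conditional probability table (CPT). Its parents lie in $V_i^j$ or in the *forward interface* $FI_{i-1}^j\subseteq V_{i-1}^j$. The overall graph is acyclic, the CPTs do not depend on $i$, and the joint distribution $P$ is their product. The variables, arcs and CPTs of one agent for one interval form its *subnet*.

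### 2.2. Regret

Let $o_i$ denote the observations of all agents in interval $i$. A forecaster supplies distributions $F(o_i\mid o_{1:i-1})$. Its *regret* over horizon $T$ is

$$\frac1T\sum_{i=1}^T \mathbb E_P\log\frac{P(o_i\mid o_{1:i-1})}{F(o_i\mid o_{1:i-1})}=\frac1T\,KL\big(P(o_{1:T})\,\|\,F(o_{1:T})\big).$$

This is the time-averaged expected divergence from the exact joint forecast. It is not divided by $n$.

## 3. DMSBNs with a Shared Regime

**Definition 1.** *A* **shared-regime DMSBN** *is a time-invariant DMSBN with a hidden variable $a_i$, the* **regime**, *in every subdomain and every forward interface. The regime has $w\ge2$ values, its only parent is $a_{i-1}$, and its CPT is denoted $R$. All other public variables are always observed. Each private variable is either always observed or never observed. Interval 0 has a fixed, known configuration.*

Any CPT may depend on the regime. A random start can be represented by an extra initial regime value, and a sensor that fails at random by an extra value "blank". From now on, "public" and "owned" exclude the regime.

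**Definition 2.** *A* **library** *consists of $R$ and finitely many subnets, with ownership and observability marked. It is* **noisy** *if all entries in the CPTs of public variables are positive. A DMSBN is* **built from** *the library if each agent's subnet is a copy of one of its members.*

In a noisy library, $R$ and all private CPTs are arbitrary. They may be deterministic, periodic or reducible.

The *state* of $A^j$ is a configuration $s$ of its forward interface, and $a(s)$ is the regime value in $s$. Its *symbol* in interval $i$ is $\sigma_i^j=(a_i,o_i^j)$, where $o_i^j$ lists the observed variables in $V_i^j$.

Let $K^j_\sigma(s,s')$ be the product of the CPTs owned by $A^j$, evaluated at previous state $s$ and symbol $\sigma$, and summed over those values of its hidden private variables that give new state $s'$. For $\sigma=(a,o^j)$, put

$$M^j_\sigma(s,s')=R(a\mid a(s))\,K^j_\sigma(s,s').$$

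Both matrices are substochastic. Summing out a slice in reverse topological order shows that, for any $a$ and any states $s^1,\dots,s^n$,

$$\sum_o\prod_j\big(K^j_{(a,o^j)}\mathbf 1\big)(s^j)=1. \tag{1}$$

Let $b_0^j$ be the point mass at the initial state, written as a row vector. Let $b_i^j$ be the normalization of $b_0^jM^j_{\sigma_1^j}\cdots M^j_{\sigma_i^j}$. Since hidden private variables can be summed out agent by agent,

$$P(a_{1:i},o_{1:i})=\prod_{t\le i}R(a_t\mid a_{t-1})\prod_j b_0^jK^j_{\sigma_1^j}\cdots K^j_{\sigma_i^j}\mathbf 1, \tag{2}$$

and therefore

$$P(a_{i+1},o_{i+1}\mid a_{1:i},o_{1:i})=R(a_{i+1}\mid a_i)\prod_j b_i^jK^j_{\sigma_{i+1}^j}\mathbf 1. \tag{3}$$

This is the factorization of [1], with the regime treated as observed.

The symbols of one agent depend on the rest of the system, whose size grows with $n$. The next definition records all that we need to know about this dependence. For a word $h=\sigma_1\cdots\sigma_t$, write $M_h=M_{\sigma_1}\cdots M_{\sigma_t}$.

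**Definition 3.** *Let $\{M_\sigma:\sigma\in\Sigma\}$ be finitely many substochastic $D\times D$ matrices, and let $0<\delta\le1$. A* **$\delta$-environment** *assigns to each word $h$ a function $\lambda_h:\Sigma\to[\delta,1]$ such that*

$$\sum_\sigma\lambda_h(\sigma)M_\sigma\mathbf 1=\mathbf 1.$$

*Its weights are defined by $\omega(\emptyset)=1$ and $\omega(h\sigma)=\omega(h)\lambda_h(\sigma)$.*

For any prior $b$, the numbers $\omega(h)\,bM_h\mathbf 1$ define a stochastic process. For any word $g$, the continuation $h\mapsto\lambda_{gh}$ is again a $\delta$-environment.

**Proposition 1.** *For each noisy library there is $\delta>0$ with the following property. In every DMSBN built from it, the symbols of each agent $A^j$ have law $\omega(h)\,b_0^jM_h^j\mathbf 1$ for some $\delta$-environment.*

Proof: Call a variable of $V_i^j$ an *input* if another agent owns it. Let $\delta_0$ be the least entry of a public CPT in the library, or 1 if there is none. Let $q$ bound the number of inputs of a subnet, and put $\delta=\delta_0^q$.

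Sum (2) over the observations outside the subdomain of $A^j$. This gives the stated form, where $\omega(h)$ is the sum of the products of the factors with index $l\ne j$.

Split $\omega(h)$ according to the final states $r=(s^l)_{l\ne j}$, writing $\omega(h)=\sum_r\nu_h(r)$ with $\nu_h\ge0$. Then $\omega(h\sigma)=\sum_r\nu_h(r)\lambda^r(\sigma)$, where

$$\lambda^r(a,o^j)=\sum_{o\text{ extending }o^j}\ \prod_{l\ne j}\big(K^l_{(a,o^l)}\mathbf 1\big)(s^l).$$

This sum runs over all variables outside $V_i^j$. Its terms are products of their CPTs and the CPTs of the inputs. The former product sums to 1, and the latter lies in $[\delta,1]$. Hence $\lambda^r(\sigma)\in[\delta,1]$. By (1), $\sum_\sigma\lambda^r(\sigma)M^j_\sigma\mathbf 1=\mathbf 1$.

By induction $\omega(h)>0$. Thus $\lambda_h(\sigma)=\omega(h\sigma)/\omega(h)$ is a convex combination of the functions $\lambda^r$ and inherits both properties. □

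## 4. Multiagent Forecasting with Regime Windows

Fix $L\ge1$. A *window* at time $i$ is an assignment $z$ to the last $\min(i,L)$ regime variables. Together with the local observations, it determines the corresponding symbols of each agent.

The *window belief* $\hat b_i^j[z]$ equals $b_i^j$ for $i\le L$. For $i>L$, it is the normalization of

$$u\,M^j_{\sigma^j_{i-L+1}}\cdots M^j_{\sigma^j_i},$$

where $u$ is the uniform distribution on states. If the vector to be normalized is zero, we use a point mass at any state that agrees with $\sigma_i^j$. Define a process $Q$ by

$$Q(a_{i+1},o_{i+1}\mid a_{1:i},o_{1:i})=R(a_{i+1}\mid a_i)\prod_j\hat b_i^j[z]\,K^j_{\sigma^j_{i+1}}\mathbf 1. \tag{4}$$

By (1), this is a probability distribution. It depends on past regimes only through $z$. The agents can therefore forecast exactly under $Q$ by maintaining the table $\alpha_i(z)=Q(z\mid o_{1:i})$, starting from the empty window.

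**Algorithm 1 (WindowForecast).** *When interval $i$ ends, each agent $A^j$ performs these steps:*

1. For every window $z$, compute $\hat b_i^j[z]$.
2. For every $z$ and next regime $a$, marginalize the product in (4) to its own observed variables, by an inward and an outward pass over the hypertree.
3. Forecast by mixing the results with weights $\alpha_i(z)R(a\mid a_i)$.

*When $o_{i+1}^j$ arrives, it continues:*

4. Compute $\ell^j(z,a)=\hat b_i^j[z]K^j_{(a,o^j_{i+1})}\mathbf 1$.
5. Obtain $\ell=\prod_l\ell^l$ by another two passes.
6. Obtain $\alpha_{i+1}$ from $\alpha_i(z)R(a\mid a_i)\ell(z,a)$ by summing out the oldest regime if $i\ge L$, and normalizing.

Messages are indexed only by regimes and public variables. Step 1 takes $O(w^L)$ vector–matrix products when common prefixes are reused. For a fixed library, each pass costs $O(n)$ per pair $(z,a)$. One interval therefore takes $O(nw^{L+1})$ arithmetic operations in total.

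## 5. Accuracy and Complexity of Forecasting

Theorem 1 shows that windows of logarithmic length suffice. Its second part covers smoothing and inference about variables that are never observed.

**Theorem 1.** *For each noisy library there is a constant $c$ such that the following hold for every DMSBN of $n$ agents built from it, every horizon $T$, and every $\varepsilon\in(0,1)$.*

1. *With a suitable $L=O(1+\log(n/\varepsilon))$,* **WindowForecast** *has regret at most $\varepsilon$ and uses $O(n(n/\varepsilon)^c)$ arithmetic operations per interval.*
2. *Given $o_{1:T}$, all hidden variables of all intervals can be sampled jointly in $O(nT(nT/\varepsilon)^c)$ operations, from a law $\tilde P(\cdot\mid o_{1:T})$ with*
$$\mathbb E_P\,KL\big(P(\cdot\mid o_{1:T})\,\|\,\tilde P(\cdot\mid o_{1:T})\big)\le\varepsilon.$$

*The implied constants depend only on the library.*

The proof rests on a statement about a single agent. In the setting of Def. 3, put

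$$x_h=M_h\mathbf 1,\qquad F_b(\sigma\mid h)=\frac{b\,x_{h\sigma}}{b\,x_h}\in[0,1],$$

where the ratio is defined when $b\,x_h>0$. Write $F_s$ when $b$ is the point mass at $s$. Under prior $b$, the symbol following $h$ has law $\lambda_h(\sigma)F_b(\sigma\mid h)$.

**Theorem 2.** *For every finite family of substochastic matrices and every $\delta\in(0,1]$, there are $C<\infty$ and $\rho\in(0,1)$ such that, for every $\delta$-environment, prior $b$ and length $L$,*

$$\mathbb E\log\frac{F_b(\sigma\mid h)}{F_u(\sigma\mid h)}\le C\rho^L.$$

*Here $h\sigma$ consists of the first $L+1$ symbols of the process with prior $b$.*

Proof: Let $\|\cdot\|$ denote the largest absolute entry of a matrix. Define

$$W(h,\sigma)=x_{h\sigma}x_h^{\top}-x_hx_{h\sigma}^{\top},$$

and let $U$ be the linear span of all these matrices. For priors $b,b'$ with $b\,x_h>0$ and $b'x_h>0$,

$$b\,W(h,\sigma)\,b'^{\top}=(b\,x_h)(b'x_h)\big(F_b(\sigma\mid h)-F_{b'}(\sigma\mid h)\big). \tag{5}$$

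The left side is zero if $b\,x_h=0$ or $b'x_h=0$. If $U=\{0\}$, the theorem follows at once, so assume otherwise.

*Step 1: a submultiplicative quantity.* Since $M_gW(h,\sigma)M_g^{\top}=W(gh,\sigma)$, the map $X\mapsto M_gXM_g^{\top}$ sends $U$ into itself. Let $N(g)$ be the operator norm of its restriction to $U$. Then $N(gh)\le N(g)N(h)$. Put

$$f_\omega(t)=\sum_{|h|=t}\omega(h)\sqrt{N(h)},\qquad f(t)=\sup_\omega f_\omega(t),$$

with the supremum over $\delta$-environments. As continuations are $\delta$-environments,

$$f_\omega(t+t')\le f_\omega(t)f(t'). \tag{6}$$

Also, $|(M_hXM_h^{\top})(s,s')|\le x_h(s)x_h(s')\|X\|$, so $\sqrt{N(h)}\le\sum_sx_h(s)$. Since $\sum_{|h|=t}\omega(h)x_h(s)=1$ for each $s$, we obtain $f(t)\le D$.

*Step 2: forecasts from two states rarely differ much.* Fix an environment and states $s,s'$. Put

$$m(h)=\omega(h)\sqrt{x_h(s)x_h(s')},\qquad B_t^{ss'}=\sum_{|h|=t}m(h).$$

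For $m(h)>0$, let $H^2(h)$ be the squared Hellinger distance between the two laws of the next symbol:

$$H^2(h)=\tfrac12\sum_\sigma\lambda_h(\sigma)\Big(\sqrt{F_s(\sigma\mid h)}-\sqrt{F_{s'}(\sigma\mid h)}\Big)^2.$$

Expanding the square gives $B_t^{ss'}-B_{t+1}^{ss'}=\sum_{|h|=t}m(h)H^2(h)$. Denote this difference by $\Delta_t^{ss'}$. The differences are nonnegative, and their sum over $t$ is at most $B_0^{ss'}=1$.

As $F_s,F_{s'}\le1$ and $\lambda_h\ge\delta$, every symbol $\tau$ satisfies

$$\big(F_s(\tau\mid h)-F_{s'}(\tau\mid h)\big)^2\le 8H^2(h)/\delta.$$

By (5), Hölder's inequality and $\sum_{|h|=t}m(h)\le1$,

$$\sum_{|h|=t}\omega(h)\,|W(h,\tau)(s,s')|^{1/2}\le\sum_{|h|=t}m(h)\Big(\frac{8H^2(h)}{\delta}\Big)^{1/4}\le\Big(\frac{8\Delta_t^{ss'}}{\delta}\Big)^{1/4}. \tag{7}$$

*Step 3: $f$ decays exponentially.* Choose a basis $W(g_1,\tau_1),\dots,W(g_d,\tau_d)$ of $U$, and let $r=\max_l|g_l|$. Let $\beta$ bound the absolute coordinates in this basis of every $X\in U$ with $\|X\|\le1$. These choices do not depend on the environment. Then $N(h)\le\beta\sum_l\|W(hg_l,\tau_l)\|$, and so

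$$\sqrt{N(h)}\le\sqrt\beta\sum_{l,s,s'}|W(hg_l,\tau_l)(s,s')|^{1/2}.$$

Since $\omega(h)\le\delta^{-r}\omega(hg_l)$, inequality (7) yields

$$f_\omega(t)\le\sqrt\beta\,\delta^{-r}\sum_{l,s,s'}\Big(\frac{8\Delta^{ss'}_{t+|g_l|}}{\delta}\Big)^{1/4}.$$

Average over $t=0,\dots,L-1$ and use concavity. It follows that some $t<L$ satisfies

$$f_\omega(t)\le C_1L^{-1/4},\qquad C_1=\sqrt\beta\,\delta^{-r}dD^2(8/\delta)^{1/4}.$$

By (6) and $f\le D$, we get $f_\omega(L)\le DC_1L^{-1/4}$ for every environment. Hence $f(L_0)\le1/2$ for $L_0=\lceil(2DC_1)^4\rceil$. Applying (6) repeatedly gives

$$f(L)\le D\,2^{-\lfloor L/L_0\rfloor}. \tag{8}$$

*Step 4: conversion to log loss.* We have $\|W(\emptyset,\sigma)\|\le1$, so $\|W(h,\sigma)\|\le N(h)$. Suppose $b\,x_h>0$, and abbreviate $F_b=F_b(\sigma\mid h)$ and $F_u=F_u(\sigma\mid h)$. Using $b\,x_h\le D\,u\,x_h$, the bound $|F_b-F_u|\le1$, and (5),

$$b\,x_h\,|F_b-F_u|\le\big(D\,(b\,x_h)(u\,x_h)\,|F_b-F_u|\big)^{1/2}\le\sqrt{D\,N(h)}. \tag{9}$$

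Let $\eta$ be the least positive entry of the matrices. If $F_b>0$, then some entry of $M_{h\sigma}$ is at least $\eta^{L+1}$. Consequently $F_u\ge u\,x_{h\sigma}\ge\eta^{L+1}/D$, and

$$\log(F_b/F_u)\le\Lambda:=\log D+(L+1)\log(1/\eta).$$

When $F_b>F_u$, we have

$$F_b\log\frac{F_b}{F_u}=(F_b-F_u)\log\frac{F_b}{F_u}+F_u\log\frac{F_b}{F_u}\le(\Lambda+2)(F_b-F_u).$$

Otherwise the left side is at most zero. By (9) and $\lambda_h\le1$,

$$\mathbb E\log\frac{F_b}{F_u}=\sum_{|h|=L}\omega(h)\,b\,x_h\sum_\sigma\lambda_h(\sigma)F_b\log\frac{F_b}{F_u}\le(\Lambda+2)\,|\Sigma|\sqrt D\,f(L).$$

As $\Lambda$ is linear in $L$, (8) proves the theorem for any $\rho\in(2^{-1/L_0},1)$. □

We now return to the multiagent system.

Proof of Theorem 1: Take $\delta$ from Proposition 1. Choose $C\ge1$ and $\rho$ so that Theorem 2 holds for each subnet in the library.

Both $b_i^j$ and $\hat b_i^j$ are supported on states with regime $a_i$. Their predictions therefore have the same ratio whether computed with $K^j$ or with $M^j$. From (3) and (4),

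$$KL\big(P(a_{1:T},o_{1:T})\,\|\,Q(a_{1:T},o_{1:T})\big)=\sum_{i=0}^{T-1}\sum_{j=1}^n\mathbb E_P\log\frac{b_i^jM^j_{\sigma^j_{i+1}}\mathbf 1}{\hat b_i^jM^j_{\sigma^j_{i+1}}\mathbf 1}.$$

Terms with $i\le L$ vanish. For $i>L$, condition on the first $i-L$ symbols of $A^j$. By Proposition 1, its later symbols follow the process with prior $b=b^j_{i-L}$ in a continuation environment. The ratio is then $F_b(\sigma\mid h)/F_u(\sigma\mid h)$ with $|h|=L$. By Theorem 2, each term is at most $C\rho^L$. The chain rule now gives

$$KL\big(P(o_{1:T})\|Q(o_{1:T})\big)+\mathbb E_P\,KL\big(P(a_{1:T}\mid o_{1:T})\|Q(a_{1:T}\mid o_{1:T})\big)\le TnC\rho^L. \tag{10}$$

Both terms on the left are nonnegative.

For part 1, take $L=\lceil\log(Cn/\varepsilon)/\log(1/\rho)\rceil$. The regret is at most $\varepsilon$ by (10). The cost $O(nw^{L+1})$ has the stated form with $c=\log w/\log(1/\rho)$.

For part 2, replace $\varepsilon$ by $\varepsilon/T$ in the choice of $L$, and store the tables formed in step 6. Backward sampling through them draws $a_{1:T}$ from $Q(\cdot\mid o_{1:T})$. Given this path and the observations, the agents' hidden private variables are independent under $P$. Each agent samples its own exactly by a forward–backward pass, or outputs arbitrary values if the path is impossible. The expected divergence of the result is the second term of (10), which is at most $\varepsilon$. □

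For rational CPTs, the numbers used have length polynomial in $n$, $T$ and $w^L$. Indeed, the unnormalized tables have a common denominator that is a product of $O(nTw^{L+1})$ integers of $O(L)$ bits each.

Theorem 2 also gives the extension of [9, 10] mentioned in Section 1.

**Corollary 1.** *For every stationary hidden Markov process $(y_i)$ with finitely many states and outputs, $H(y_{L+1}\mid y_{1:L})$ converges exponentially fast to the entropy rate.*

Proof: Let $M_y(s,s')$ be the probability of moving from $s$ to $s'$ and emitting $y$, and take $\lambda_h\equiv1$. The entropy rate lies between $H(y_{L+1}\mid y_{1:L},s_0)$ and $H(y_{L+1}\mid y_{1:L})$ [9]. The former equals $-\mathbb E\log F_{s_0}$, and the latter is at most the cross-entropy $-\mathbb E\log F_u$. Theorem 2 bounds their difference by $C\rho^L$. □

## 6. Limits of Efficient Forecasting

Theorem 1 averages over the data, assumes noisy public variables, and has an exponent that depends on the library. We examine these restrictions in turn. A library without public variables is noisy by Def. 2.

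### 6.1. Worst-Case Time Series

The following reduction adapts the standard one from satisfiability [17].

**Proposition 2.** *There is a library with one subnet and no public variables for which computing the one-step forecast of a sensor, given a time series of positive probability, is #P-hard. Approximating it with additive error less than $1/8$ is NP-hard.*

Proof: The regimes are independent fair bits. Each agent observes a uniform $c_i\in\{0,1,*\}$ and has a hidden bit $s_i=s_{i-1}\vee[c_i=a_i]$, with $s_0=0$. Its sensor $y_i$ equals $s_{i-1}$ with probability $1/2$, and is blank otherwise.

Let $\Phi$ be a CNF formula over $v_1,\dots,v_k$ with $Z$ solutions and no tautological clauses. Add $\neg v_{k+1}$ to each clause, and add the clauses $v_{k+1}\vee\neg v_t$ for $t\le k$. The new formula has one solution with $v_{k+1}=0$ and $Z$ solutions with $v_{k+1}=1$.

Use one agent per clause, and an extra agent for the unit clause $v_{k+1}$. For $t\le k+1$, let an agent's $c_t$ be the value of $v_t$ that satisfies its clause, or $*$ if $v_t$ does not occur, and let $y_t$ be blank. At time $k+2$, let every $c$ be $*$ and every $y$ be 1, except that the extra agent's $y$ is blank.

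The posterior of $a_{1:k+1}$ is uniform on the solutions of the new formula. The extra agent's next reading is therefore 1 with probability $Z/(2Z+2)$. This determines $Z$, and is either 0 or at least $1/4$. □

### 6.2. Deterministic Interfaces and the Exponent

We embed noisy parities in hidden Markov models, following the idea of [18]. Let $m=10k$. Let $G\in\mathbb F_2^{m\times k}$ and $v\in\mathbb F_2^k$ be uniform, and let $\xi$ have $m$ independent entries, each equal to 1 with probability $1/10$.

We use two forms of the hardness assumption for learning parity with noise (LPN; see [19]). *Polynomial LPN* says that, for each polynomial size bound and all large $k$, no circuit of that size distinguishes $(G,Gv+\xi)$ from uniform with advantage $1/10$. *Exponential LPN* says the same for size $2^{\gamma k}$, for some $\gamma>0$.

A forecaster has *size* $S$ if it uses, in each interval, a Boolean circuit of size at most $S$, inputs included. The circuit reads the memory and $o_i$, and outputs the new memory and the rational number $F(o_i\mid o_{1:i-1})$.

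**Theorem 3.**

1. *Assume polynomial LPN. There is a library with deterministic public variables, and a chain of $n$ agents built from it for each large $n$, such that every forecaster of polynomial size has regret at least $1/2$ for all large $n$ and all horizons divisible by $n$.*
2. *Assume exponential LPN. For every $c>0$ there is a noisy library such that, for infinitely many $n$ and suitable $\varepsilon_n\in(0,1)$, no forecaster of size $(n/\varepsilon_n)^c$ has regret at most $\varepsilon_n$ over a horizon $T\ge n$.*

Proof: A *parity unit* observes a fair coin $c_i$ in every interval and has a hidden bit $s_i$, initially 0. In a *silent* interval, $s_i=s_{i-1}+c_ia_i$ modulo 2, and its sensor $y_i$ is blank. In a *reporting* interval, $y_i$ is $s_{i-1}$ flipped with probability $1/10$, and $s_i=0$.

Consider $m$ units that report together, with independent fair regime bits in silent intervals. Fix the history up to a report or the start, and condition on the next $k$ intervals being silent. Their coins form a uniform matrix $G$. Suppose that the following interval reports with probability $p$. A report consists of $m$ fresh coins and $Gv+\xi$, where $v$ lists the $k$ regimes.

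By the log-sum inequality, silent outcomes contribute at least $(1-p)\log(1-p)\ge-p\log e$ to the divergence of the forecast for this interval. Hence

$$KL(P\|F)\ge p\,\mathbb E\big[\log(P/F)\mid\text{report}\big]-p\log e. \tag{11}$$

The entropy of each noise bit is below $0.47$. Averaging over $G$,

$$\mathbb E[-\log P\mid\text{report}]\le\log(1/p)+m+k+0.47m=\log(1/p)+1.57m.$$

Consider the test that feeds $G$ and a candidate report to the forecaster, and accepts if $F\ge2^{-1.9m}$. With the earlier memory fixed, it has size $O(kS)$. It accepts a uniform string of $2m$ bits with probability at most $2^{-0.1m}$. If LPN holds at this size, it accepts a true report with probability at most $0.11$ for large $k$. (The fresh coins can be fixed by averaging.) Thus $\mathbb E[-\log F\mid\text{report}]\ge0.89\cdot1.9m\ge1.69m$. By (11), the expected divergence is at least

$$p\big(k-\log(e/p)\big). \tag{12}$$

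For part 1, take a chain of $n=k+1$ agents, and give ten units to each of the first $k$. Agents $j$ and $j+1$ share bits $t^j$ and $g^j$, owned by $A^j$ and $A^{j+1}$ respectively, with

$$t^1_i=g^1_{i-1},\qquad t_i^{j+1}=t^j_{i-1},\qquad g_i^k=t^k_{i-1},\qquad g_i^j=g_i^{j+1}\qquad(1\le j<k).$$

Initially all $g^j=1$ and all $t^j=0$. Agent $j$ reports when $g_i^j=1$, which happens every $k+1$ intervals. Only three subnet types are used. By (12) with $p=1$, the regret is at least $(k-\log e)/(k+1)\ge1/2$.

For part 2, take $n=m$ agents with one unit each and no public variables. The regimes are independent. Each takes a third value $\#$ with probability $p$, which triggers a report, and is otherwise a fair bit.

For at least half of the intervals, the conditioning event above has probability $p(1-p)^k$. By (12), the regret is at least

$$\tfrac12p^2(1-p)^k\big(k-\log(e/p)\big),$$

which exceeds $\varepsilon_n=(1-p)^k$ for large $k$. Choose $p$ with $c\log(1/(1-p))<\gamma$. Then $S=(n/\varepsilon_n)^c$ makes the test smaller than $2^{\gamma k}$ for large $k$, as required. □

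### 6.3. Mixtures of Factorized Forecasts

For methods that retain a limited number of regime hypotheses, each with a factorized belief, we obtain an unconditional bound. It applies already at constant accuracy.

**Proposition 3.** *For every $c>0$ there is a noisy library with the following property. If each forecast is a mixture of at most $n^c$ distributions that are products over agents, then the regret over any horizon $T\ge n$ is $\Omega(\sqrt n)$.*

Proof: Use the system of Theorem 3(2) with $n$ agents and noiseless reports. Choose $p$ with $c\log(1/(1-p))\le1/2$, and put $k=\lceil c\log n\rceil+1$.

After a report and $k$ silent intervals, the next report, if it occurs, has $y=Gv$. With probability at least $1-2^ke^{-n/8}$, these $2^k$ vectors have pairwise Hamming distance at least $n/4$.

In that case, any product distribution $q$ satisfies $q(y)q(y')\le4^{-n/4}$ for two of them. So $q$ gives probability above $2^{-n/4}$ to at most one. Since $2^k\ge2n^c$, the mixture gives at most $2^{-n/4}$ to at least half of them.

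Applying (11) to the marginal on $y$ gives divergence at least $p(n/8-k-\log(e/p))$. For all but the first $k+1$ intervals, the conditioning event has probability $p(1-p)^k=\Omega(n^{-1/2})$. □

## 7. Conclusion

A drift shared by all agents violates the interface observability on which exact DMSBN forecasting depends, and makes the exact problem #P-hard. For every fixed library with noisy public variables, approximate forecasting and posterior sampling nevertheless take polynomial time, with error measured in expectation under the model. The reason is that an agent's forecasts forget exponentially fast even when its belief over private states does not. Under polynomial LPN, the tractability result fails for deterministic interfaces, because the agents can then build a clock that postpones all informative observations.

The results are asymptotic, and we report no experiments. The bound on $L_0$ in Theorem 2 is crude, and sharper rates for particular subnets would be needed to choose windows in practice. Two questions remain open. The first is whether small error can be guaranteed in every interval, rather than on average, at a cost independent of the horizon. The second is what happens when many hidden regimes are each shared by a different part of the hypertree.
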